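# Boundedness and Unboundedness of Modified Multiplicative Updates for NMF with Scale-Invariant Divergences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katayama, Takahashi and Takeuchi proved that eight of eleven multiplicative update rules for nonnegative matrix factorization generate bounded sequences once a positive lower bound is imposed on the variables. They left open the rules for the Kullback-Leibler, γ- and Rényi divergences. We settle these cases for positive $m\times n$ data, inner dimension $r$, and $\gamma>-1$. For the normalized Kullback-Leibler rule, the Rényi rules and the rules with $-1<\gamma<1$, all sequences are bounded if and only if $\min(m,n,r)\le2$. For $\gamma\ge1$, the condition becomes $r=1$ or $\min(m,n)\le 2$. Under the same assumptions on the data and on $\gamma$, and for all sizes, every sequence either converges or grows between two positive powers of the iteration count. In both cases, every limit point of the normalized sequence is a KKT point of the problem without the lower bound.**

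## I. Introduction

In nonnegative matrix factorization (NMF), an $m\times n$ data matrix $X$ is approximated by a product $WH$ of nonnegative matrices of sizes $m\times r$ and $r\times n$. The multiplicative updates of Lee and Seung [1] are a standard method for this task, and Yang and Oja [2] derived such updates for many error functions. Because these updates can become undefined when variables vanish, Gillis and Glineur [3] proposed keeping every variable at or above a constant $\epsilon>0$.

Convergence proofs for the modified updates usually begin with boundedness. Katayama, Takahashi and Takeuchi [4, Theorem 1] proved it for eight of the eleven rules in [2], and left open the Kullback-Leibler (KL), γ- and Rényi rules. These three divergences do not change when $WH$ is multiplied by a positive number, so a bound on the error gives no bound on the variables. Later work avoided the difficulty by changing the algorithm. Seki and Takahashi [5] and Takahashi, Katayama, Seki and Takeuchi [6] introduced new rules for these divergences, which are proved in [6] to be globally convergent. Zhao and Tan [7] obtained stationarity of limit points by adding an $\ell_1$ penalty. To our knowledge, the question in [4] has remained open.

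The objective of this paper is to determine when the theorem of [4] extends to the three remaining rules. For positive data and $\gamma>-1$, Theorem 2 gives the exact set of sizes $(m,n,r)$ for which it does, and shows that the whole sequence then converges. For the other sizes there are unbounded sequences, and if $r<\min(m,n)$ they occur on an open set of data and initial values. Theorem 1, under the same assumptions on $X$ and $\gamma$, shows that unbounded sequences grow polynomially. It also shows that the global convergence sought in [4] still holds for the normalized output.

## II. Modified Updates for Scale-Invariant Divergences

We assume that $X$ is positive. Write $\theta=(W,H)$, $Y=WH$ and $S=\sum_{ij}Y_{ij}$. The index $e$ runs over the entries of both factors, and $\|\theta\|=\max_e\theta_e$. A pair is *feasible* if all its entries are at least $\epsilon$. For such a pair,

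$$\epsilon\|\theta\|\le S\le mnr\|\theta\|^2. \tag{1}$$

All three modified rules have the form

$$W_{ik}^{\rm new}=\max\left(\epsilon,\;W_{ik}\left[\frac{\sum_jX_{ij}^{a-b}Y_{ij}^{b-1}H_{kj}}{\sum_jY_{ij}^{a-1}H_{kj}}\cdot\frac{\sum_{uv}Y_{uv}^{a}}{\sum_{uv}X_{uv}^{a-b}Y_{uv}^{b}}\right]^{\eta}\right), \tag{2}$$

where $a>b$ are given in Table I and

$$\bar a=\max(a,1),\qquad \bar b=\min(b,0),\qquad \eta=1/(\bar a-\bar b).$$

TABLE I. PARAMETERS OF THE THREE RULES.

| Objective | $a$ | $b$ |
|---|---|---|
| KL divergence | $1$ | $0$ |
| γ-divergence, $\gamma\ne0$ | $1+\gamma$ | $\gamma$ |
| Rényi divergence of order $\rho>0$, $\rho\neq1$ | $1$ | $1-\rho$ |

The condition $a>0$ excludes only $\gamma\le-1$. The KL rule printed in [4] agrees with (2) when $\sum X_{ij}=1$; Remark 1 treats the printed rule for other sums. The rule for $H$ is obtained by transposition. A *sequence* $\{\theta^{(t)}\}$ starts at a feasible pair and updates $W$ and $H$ alternately, one factor per step.

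For a probability vector $w$, let $E_w$ denote the mean and $M_x(y;w)=(E_wy^x)^{1/x}$ the power mean, with $M_0$ the geometric mean. Up to a positive factor and an additive constant, the error is

$$D=D_X(Y)=\ln M_a(Y/X;w)-\ln M_b(Y/X;w)\ge0,\qquad w_{ij}\propto X_{ij}^a,$$

where the division is entrywise. We need the following continuity property.

**(P)** Let $X\to Y^\circ$, where $Y^\circ$ is positive, or $Y^\circ$ is nonnegative and nonzero and $b>0$. Then, for positive $Y$, $D_X(Y)\to0$ if and only if $Y/S\to Y^\circ/\sum Y^\circ_{ij}$.

For positive $Y^\circ$ and $a>0$, scale $Y/X$ to have maximum one, pass to a limit, and use the equality case of the power mean inequality. For $a\le0$, do the same with $X/Y$. For $b>0$, use the equality case of Hölder's inequality in $\exp(-bD)=\sum X_{ij}^{a-b}Y_{ij}^b/(\|X\|_a^{a-b}\|Y\|_a^b)$, where the norms are entrywise.

Following the lifting used by Finesso and Spreij [8], define the probability distributions

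$$\alpha_{ij}\propto Y_{ij}^a,\quad \beta_{ij}\propto X_{ij}^{a-b}Y_{ij}^b,\quad \mu_{ijk}=\alpha_{ij}\frac{W_{ik}H_{kj}}{Y_{ij}},\quad \nu_{ijk}=\beta_{ij}\frac{W_{ik}H_{kj}}{Y_{ij}}.$$

For the entry $W_{ik}$, put $q_e=\sum_j\mu_{ijk}$ and $p_e=\sum_j\nu_{ijk}$. For $H_{kj}$, sum over $i$ instead. Both $p$ and $q$ sum to one over each factor, and $p_e/q_e$ is a weighted mean of the ratios $\beta_{ij}/\alpha_{ij}$ in one row or column. In this notation,

$$\theta_e^{\rm new}=\max\bigl(\epsilon,\theta_e(p_e/q_e)^\eta\bigr),\qquad \theta_e\frac{\partial D}{\partial\theta_e}=q_e-p_e,\qquad G_{ij}:=\frac{\partial D}{\partial Y_{ij}}=\frac{\alpha_{ij}-\beta_{ij}}{Y_{ij}}.$$

A positive pair is *critical* if $p=q$, that is, if $GH^T=0$ and $W^TG=0$. An entry is *blocked* if $\theta_e<2\epsilon$ and $p_e<q_e$, and *free* otherwise. Put

$$N(\theta)=\max_{e\ \rm free}|\sqrt{p_e}-\sqrt{q_e}|.$$

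Throughout, $c$ and $C$ denote positive constants. They may depend on the problem and the initial pair, but not on $t$. Every entry with $p_e\ge q_e$ is free, so

$$\sum_e|p_e-q_e|=2\sum_e(p_e-q_e)_+\le CN(\theta). \tag{3}$$

Finally, let $T_{ijk}=W_{ik}H_{kj}/S$ and $\pi_k=\sum_{ij}T_{ijk}$. The *normalized pair* $\hat\theta$ is

$$\hat W_{ik}=\pi_k^{-1/2}\sum_jT_{ijk},\qquad \hat H_{kj}=\pi_k^{-1/2}\sum_iT_{ijk}. \tag{4}$$

This rescales column $k$ of $W$ and row $k$ of $H$ so that each has sum $\sqrt{\pi_k}\le1$. It gives $\hat Y=\hat W\hat H=Y/S$ and leaves $D,p,q$ unchanged. The normalized pair is never fed back into (2).

## III. Growth of Modified Updates

Let $\Delta_t=D(\theta^{(t)})-D(\theta^{(t+1)})$. The first lemma is a quantitative form of the auxiliary function argument in [2].

*Lemma 1:* For the factor updated at step $t$, let $z_e=\theta_e^{(t+1)}/\theta_e^{(t)}$. With sums over that factor,

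$$\Delta_t\ge c\sum_e\max(p_e,q_e)\min(1,|z_e-1|)^2,\qquad \Delta_t\ge c\sum_{e\ \rm free}(\sqrt{p_e}-\sqrt{q_e})^2. \tag{5}$$

If the sequence is bounded, all its limit points are critical.

*Proof:* Let $\phi_x(z)=(z^x-1)/x$ and $\phi_0=\ln$. Suppose that $W$ is updated, and put $y_{ij}=Y_{ij}^{\rm new}/Y_{ij}=\sum_kz_{ik}W_{ik}H_{kj}/Y_{ij}$. Then

$$\Delta_t=\ln M_b(y;\beta)-\ln M_a(y;\alpha).$$

The power mean inequality, the bound $\ln x\le x-1$ and Jensen's inequality give

$$\ln M_a(y;\alpha)\le E_q\phi_{\bar a}(z),\qquad \ln M_b(y;\beta)\ge E_p\phi_{\bar b}(z). \tag{6}$$

Hence $\Delta_t\ge\sum_ed_e$, where $d_e=p_e\phi_{\bar b}(z_e)-q_e\phi_{\bar a}(z_e)$. We drop the index $e$. If $p\ge q$, then $z=(p/q)^\eta\ge1$ and

$$d=p\int_1^zx^{\bar b-1}\bigl(1-(x/z)^{1/\eta}\bigr)\,dx.$$

If $p<q$, then $(p/q)^\eta\le z\le1$ and

$$d\ge q\int_z^1x^{\bar a-1}\bigl(1-(z/x)^{1/\eta}\bigr)\,dx.$$

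Both integrals increase with $|z-1|$ and are asymptotic to $(z-1)^2/(2\eta)$ at $z=1$. This proves the first inequality. A free entry has $z=(p/q)^\eta$ or $z\le1/2$. In either case $\min(1,|z-1|)\ge c|p-q|/\max(p,q)$, which proves the second.

Thus $D$ is nonincreasing and $\Delta_t\to0$. A bounded sequence stays in a compact set of positive pairs, so $q_e\ge c$ and $\theta^{(t+1)}-\theta^{(t)}\to0$. In the updated factor, (5) gives $(p-q)_+\to0$, and hence $p-q\to0$. Uniform continuity gives the same for the other factor. ■

For $a>0$, put $\Lambda_t=\ln M_a(Y^{(t)}/X;w)$. It differs from $\ln S^{(t)}$ by a bounded amount.

*Lemma 2:* Let $a>0$. Every sequence satisfies

$$|\Lambda_{t+1}-\Lambda_t|+\|\mu^{(t+1)}-\mu^{(t)}\|_1\le C\sqrt{\Delta_t},\qquad N(\theta^{(t)})^2\le C(\Delta_t+\Delta_{t+1}). \tag{7}$$

If $b\le0$, then also $\min_{ij}\hat Y^{(t)}_{ij}\ge c$.

*Proof:* We first bound $z$. Let $b\le0$, and let $v$ be $Y/X$ scaled to have maximum one. Then $M_a(v;w)\ge c$. Since $D$ is nonincreasing,

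$$c\le M_b(v;w)\le M_0(v;w)\le(\min v)^{\min w}.$$

Hence $\hat Y_{ij}\ge c$ and $c\le z_e\le C$. If $b>0$, every positive pair satisfies

$$\beta_{ij}/\alpha_{ij}\ge c\,\hat Y_{ij}^{\,b-a}\ge c, \tag{8}$$

so again $z_e\ge c$.

When $z_e\ge2$, we have $0\le q_e\ln z_e\le q_e\phi_{\bar a}(z_e)\le p_e$. When $c\le z_e\le2$, Taylor's formula applies. Therefore (5) and the Cauchy-Schwarz inequality give

$$E_q[\phi_{\bar a}(z)-\ln z]\le C\Delta_t,\qquad E_q|\ln z|+E_q|\phi_{\bar a}(z)|\le C\sqrt{\Delta_t}. \tag{9}$$

The increment $\Lambda_{t+1}-\Lambda_t=\ln M_a(y;\alpha)$ lies between $E_q\ln z$ and $E_q\phi_{\bar a}(z)$. This proves the bound for $\Lambda$.

Let primes denote updated quantities, and let $K$ denote relative entropy. Since $\mu'/\mu=zy^{a-1}/M_a(y;\alpha)^a$, and similarly for $\nu$,

$$\begin{aligned}K(\mu\|\mu')&=a[\ln M_a(y;\alpha)-E_\alpha\ln y]+[E_\alpha\ln y-E_q\ln z],\\ K(\nu\|\nu')&=b[\ln M_b(y;\beta)-E_\beta\ln y]+[E_\beta\ln y-E_p\ln z].\end{aligned}$$

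Both brackets in the first line are nonnegative, so (6) and (9) give $K(\mu\|\mu')\le C\Delta_t$. The same bound holds for $\nu$, as follows.

If $b\ge0$, both brackets in the second line are nonnegative. Their sum is at most $\Delta_t$, because $d_e\geq0$ implies

$$\ln M_b(y;\beta)\le\Delta_t+E_q\phi_{\bar a}(z)\le\Delta_t+E_p\ln z.$$

If $b<0$, the three numbers $\ln M_b(y;\beta)$, $E_\beta\ln y$ and $E_p\ln z$ lie between $E_p\phi_b(z)$ and $E_p(z-1)$. By (5) and $c\le z_e\le C$, this interval has length at most $C\Delta_t$.

The squared Hellinger distance $\sum(\sqrt\mu-\sqrt{\mu'})^2$ lies between $\frac14\|\mu-\mu'\|_1^2$ and $K(\mu\|\mu')$, and it does not increase under marginalization. This proves the bound for $\mu$. It also shows that $\sqrt{p_e}-\sqrt{q_e}$ changes by at most $C\sqrt{\Delta_t}$ in step $t$, for every entry of both factors.

Now let $e$ be free at time $t$. If it belongs to the updated factor, (5) bounds $|\sqrt{p_e}-\sqrt{q_e}|$. Otherwise $\theta_e$ is unchanged. Then either $e$ is free at time $t+1$, when (5) applies to it, or $\sqrt{p_e}-\sqrt{q_e}$ passes from nonnegative to negative in step $t$. In both cases the bound for $N$ follows. ■

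We next use the real field expanded by all power functions $x\mapsto x^\lambda$, which is o-minimal and polynomially bounded [9]. A set or function is *definable* if it can be described by a first-order formula in this structure with real parameters. Examples are $\exp D$, $p$, $q$, $N$ and $\hat\theta$. We use three standard facts [9], [10].

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A positive definable function $g(s)$ is $C^1$ for small $s>0$. Moreover, $g(s)\sim cs^\lambda$ and $sg'(s)/g(s)\to\lambda$ as $s\downarrow0$, for some $c>0$ and some real *exponent* $\lambda$.

Fix $F_*\ge1$ and put $s(\theta)=\exp D(\theta)-F_*$. A *level curve* is a definable curve $\theta(s)$ of feasible pairs with $s(\theta(s))=s$ for small $s>0$. The chain rule gives

$$\frac{s}{F_*+s}=\sum_e\frac{s\,\theta_e'(s)}{\theta_e(s)}(q_e-p_e).$$

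By (3), $N/s$ has a limit in $(0,\infty]$ along the curve. We call the curve *slow* if this limit is finite. If $\lambda_e$ is the exponent of $\theta_e(s)$, a slow curve satisfies

$$\sum_e\lambda_e(q_e-p_e)=s/F_*+o(s). \tag{10}$$

The next lemma adapts the curve selection proofs of Łojasiewicz-type inequalities [11], [12].

*Lemma 3:* Let $\Omega$ be a definable set of feasible pairs on which $s(\theta)$ takes arbitrarily small positive values. There are $c>0$ and $\delta\in(0,1)$ such that all $\theta\in\Omega$ with sufficiently small $s=s(\theta)>0$ satisfy

$$N\ge cs,\qquad\max(\|\theta\|,N/s)\ge s^{-\delta}. \tag{11}$$

If $\Omega$ contains no slow curve, we may also require $N\ge s^{1-\delta}$.

*Proof:* Let $\Phi$ be either $N/s$ or $\max(\|\theta\|,N/s)$. Let $\psi(s)$ be its infimum on the part of $\Omega$ at level $s$, which is nonempty for all small $s>0$. Select a level curve in $\Omega$ with $\Phi(\theta(s))\le\psi(s)+s$.

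For $\Phi=N/s$, the limit along this curve is positive, and it is infinite if $\Omega$ has no slow curve. For the second choice of $\Phi$, the limit is always infinite: a bounded level curve has all $\lambda_e=0$, so by (10) it is not slow. Finally, a definable function $\psi$ tending to infinity exceeds $s^{-\delta}$ for some $\delta>0$ and all small $s$. ■

*Theorem 1:* Let $X$ be positive and $a>0$. For all $m,n,r$ and $\epsilon>0$, every sequence has the following properties.

1) $D(\theta^{(t)})-D_*=O(1/t)$, where $D_*=\lim_t D(\theta^{(t)})$.

2) Either the sequence converges to a critical pair, or there are $\kappa_1,\kappa_2>0$ such that $t^{\kappa_1}\le\|\theta^{(t)}\|\le t^{\kappa_2}$ for all large $t$.

3) Every limit point $\theta^*$ of the bounded sequence $\{\hat\theta^{(t)}\}$ is a KKT point of minimizing $D$ subject to $W,H\ge0$. Its product $Y^*$ has no zero row or column, and is positive if $b<1$.

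For $b\ge1$, derivatives at zero entries of $Y^*$ are understood by continuous extension.

*Proof:* Take $F_*=\exp D_*$ and $s_t=s(\theta^{(t)})$. If some $s_t$ is zero, Lemma 1 shows that the sequence is eventually constant and critical, and all claims follow. Assume that all $s_t$ are positive. Then $\Delta_t$ and $s_t-s_{t+1}$ agree up to constant factors, and Lemma 3 applies to the set of all feasible pairs.

1) By (7) and (11), $s_t-s_{t+2}\ge cs_t^2$ for large $t$. Hence $1/s_{t+2}\ge1/s_t+c$, and $s_t=O(1/t)$.

2) The Cauchy-Schwarz inequality gives $\sum_{l=t}^{2t-1}\sqrt{\Delta_l}\le C\sqrt{ts_t}\le C$. Thus $\Lambda_t\le C\ln t$ for $t\ge2$ by (7), and (1) gives the polynomial upper bound.

Call $t$ *fast* if $N(\theta^{(t)})\ge s_t^{1-\delta}$. For such $t$, the usual finite-length argument [13] gives

$$\sqrt{\Delta_t}\le C\frac{s_t-s_{t+2}}{\sqrt{s_t-s_{t+2}}}\le C\frac{s_t-s_{t+2}}{s_t^{1-\delta}}\le C(s_t^\delta-s_{t+2}^\delta).$$

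Consequently

$$\sum_{t\ \rm fast}\sqrt{\Delta_t}<\infty. \tag{12}$$

Suppose that all large $t$ are fast. Then $\Lambda_t$, and hence the sequence, is bounded. So $q_e\ge c$, and by (5) and (12) the numbers $|z_e-1|$ are summable over time. The sequence converges, and its limit is critical by Lemma 1.

Otherwise, for large $t$, let $t'\ge t$ be the first index that is not fast. By (11), $\|\theta^{(t')}\|\ge s_{t'}^{-\delta}\ge ct^\delta$. By (7) and (12), $S^{(t)}\ge cS^{(t')}$. Now (1) gives $\|\theta^{(t)}\|\ge ct^{\delta/2}$.

3) We first note that $\hat\theta$ is a uniformly continuous function of $\mu$. Indeed, $\alpha_{ij}=\sum_k\mu_{ijk}$, $\hat Y_{ij}\propto\alpha_{ij}^{1/a}$ and $T_{ijk}=\hat Y_{ij}\mu_{ijk}/\alpha_{ij}$. These formulas and (4) extend continuously to the closed simplex, since $T_{ijk}\le\hat Y_{ij}$ and $\hat W_{ik},\hat H_{kj}\le\sqrt{\pi_k}$.

By (7) and 1), $\mu$ moves by $O(t^{-1/4})$ between times $t$ and $t+\sqrt t$. So for every neighborhood of $\theta^*$, there are arbitrarily late intervals of this form during which $\hat\theta$ stays in that neighborhood. This implies the following.

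**(Q)** There is no entry $e$ and no $\xi>1$ such that $p_e/q_e\ge\xi$ at all positive normalized pairs near $\theta^*$.

Otherwise $\theta_e$ would reach $\epsilon\exp(c\sqrt t)$ during such an interval, contradicting the polynomial upper bound.

If $b\le0$, then $Y^*$ is positive by Lemma 2. Let $b>0$, so that $a\ge1$. By (8), a zero row or column of $Y^*$ would contradict (Q). If $b<1$ and $Y^*_{ij}=0$, choose $k$ with $H^*_{kj}>0$. The entry $W_{ik}$ then has $p_e/q_e\ge c\hat Y_{ij}^{b-1}\hat H_{kj}\to\infty$, which again contradicts (Q).

It follows that the nonnegative functions $q_e/\hat\theta_e$ and $p_e/\hat\theta_e$ extend continuously to $\theta^*$. Their difference is the partial derivative of $D$ at $\hat\theta$, and by (Q) it is nonnegative at $\theta^*$. Complementarity follows from $\sum_e\theta_e\,\partial D/\partial\theta_e=0$. ■

## IV. Boundedness of Modified Updates

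Boundedness is governed by the condition

$$r=1,\qquad\text{or}\qquad\min(m,n)\le2,\qquad\text{or}\qquad r=2\ \text{ and }\ b<1. \tag{13}$$

We prove one lemma for each direction. For $c_0>0$, let $\Omega(c_0)$ be the set of feasible pairs for which all row and column sums of $\hat Y$ are at least $c_0$. If $b<1$, we also require all entries of $\hat Y$ to be at least $c_0$.

*Lemma 4:* If $a>0$ and (13) holds, then $\Omega(c_0)$ contains no slow curve.

*Proof:* Suppose that $\theta(s)$ is such a curve, and let $\hat\theta(s)\to\theta^*$. For small $s$, each entry is always free or always blocked. Call an entry *large* if $\theta_e^*>0$ and *small* otherwise. Call the index $k$ *live* if $\pi_k$ has a positive limit.

Evaluate $G$ at $\hat Y$, and let $g$ be the gradient of $D$ at $\hat\theta$, with parts $g^W=G\hat H^T$ and $g^H=\hat W^TG$. On $\Omega(c_0)$, both $\alpha_{ij}/\hat Y_{ij}$ and $\beta_{ij}/\hat Y_{ij}$ are bounded, so $p_e+q_e\le C\hat\theta_e$. Since $N=O(s)$, (3) and the definition of $N$ give

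$$\hat\theta_eg_e=q_e-p_e=O(s)\ \text{ for all }e,\qquad |g_e|\le Cs\,\hat\theta_e^{-1/2}\ \text{ for free }e. \tag{14}$$

In particular, $g_e=O(s)$ for large entries. We claim that

$$q_e-p_e=o(s) \tag{15}$$

for all small entries of $H$ and all small entries in live columns of $W$. If $n\le2$, we transpose the problem first. For free entries, (15) follows from (14). A blocked entry has $g_e>0$, so it suffices to show

$$g_e\le Cs\,\hat\theta_e^{-1/2}. \tag{16}$$

The following observation will be used in two cases.

**(R)** Let $H_{kj}$ be blocked. If $H^*_{lj}>0$ for some $l$ such that column $l$ of $W^*$ is positive, then $H_{kj}$ satisfies (16).

To see this, compute $(\hat W^TG\hat H^T)_{kl}$ in two ways:

$$\sum_{j'}g^H_{kj'}\hat H_{lj'}=\sum_i\hat W_{ik}g^W_{il}=O(s).$$

A negative term on the left comes from a free entry, and $H_{kj'}\ge\epsilon>H_{kj}/2$. By (14), that term is at least $-Cs\hat H_{kj}^{-1/2}$. Isolating the term $j'=j$ proves (R). The transposed statement holds for $W$.

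We now prove (16).

1) *$r=1$:* There are no small entries.

2) *$r=2$ and $b<1$:* Let $H_{kj}$ be small, and let $l$ be the other index. Then $W^*_{il}H^*_{lj}=Y^*_{ij}>0$ for all $i$, so (R) applies. The argument for $W$ is symmetric.

3) *$m\le2$:* If $m=1$, every live column of $W^*$ is positive, and (R) covers all blocked entries of $H$. Let $m=2$. If $Y^*_{ij}=0$, then $b\ge1$, and (8) gives $G_{ij}<0$ for small $s$.

Consider a live $k$ with $W^*_{1k}=0<W^*_{2k}$. If $Y^*_{1j}>0$, choose $l$ with $W^*_{1l}H^*_{lj}>0$. Columns $k$ and $l$ of $W^*$ are linearly independent, so $|G_{1j}|\le C(|g^H_{kj}|+|g^H_{lj}|)$. By (14), $G_{1j}\hat H_{kj}=O(s)$. If $Y^*_{1j}=0$, this product is negative. Summing over $j$ gives $g^W_{1k}\le Cs$, which proves (16) for $W_{1k}$.

Moreover, each term of $\sum_j\hat W_{1k}G_{1j}\hat H_{kj}$ is at most $Cs$, and the sum is $O(s)$ by (14). Hence each term is $O(s)$. Subtracting it from $\hat H_{kj}g^H_{kj}=O(s)$ gives

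$$G_{2j}=O(s)\qquad\text{whenever }H^*_{kj}>0. \tag{17}$$

The same conclusions hold with the two rows exchanged.

Now let $H_{kj}$ be a blocked entry to which (R) does not apply. Then, for each $l$ with $H^*_{lj}>0$, column $l$ of $W^*$ has exactly one positive entry. For each $i$, either $Y^*_{ij}=0$ and $G_{ij}<0$, or (17) gives $G_{ij}=O(s)$. Thus $g^H_{kj}\le Cs$. This completes the proof of (15).

It remains to contradict (10). Put $\chi_k=\sum_{ij}(\mu_{ijk}-\nu_{ijk})$. This is the sum of $q_e-p_e$ over column $k$ of $W$, and also over row $k$ of $H$. Clearly $\sum_k\chi_k=0$.

If $k$ is not live, (15) gives $\chi_k=o(s)$. All entries with this index contribute $o(s)$ to (10), because the free ones are small and the blocked ones have $\lambda_e=0$.

If $k$ is live and $W_{ik},H_{kj}$ are large, then $W_{ik}H_{kj}/S$ has a positive limit. Their exponents therefore add up to the exponent $\lambda_S$ of $S$. In particular, the large entries in column $k$ of $W$ share one exponent, and so do those in row $k$ of $H$. By (15), the index $k$ contributes $\lambda_S\chi_k+o(s)$. Therefore

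$$\sum_e\lambda_e(q_e-p_e)=\lambda_S\sum_{k\ \rm live}\chi_k+o(s)=o(s),$$

which contradicts (10). ■

For the converse, we construct data for which no critical pair has a small error. This is motivated by Kubjas, Robeva and Sturmfels [14], who showed that maximum likelihood estimates of fixed nonnegative rank can fail to be critical. Let $\mathcal M_{r_0}$ be the set of products of nonnegative $m\times r_0$ and $r_0\times n$ matrices. This set is closed, as one sees by normalizing the columns of the first factor.

*Lemma 5:* Let $Y^\circ\in\mathcal M_{r_0}$ have rank $r_0$ and be the limit of a sequence of real matrices $Z\notin\mathcal M_{r_0}$ of rank $r_0$. Assume one of the following.

- (i) $Y^\circ$ is positive.
- (ii) $b\ge1$, the only zero entry of $Y^\circ$ is $Y^\circ_{11}$, every $Z$ has $Z_{11}<0$, and $Y^\circ$ still has rank $r_0$ after its first row and column are deleted.

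Then, for every $r\ge r_0$, some positive $X$ and feasible $\theta^{(0)}$ give an unbounded sequence. For $r=r_0$, this holds on a nonempty open set of $(X,\theta^{(0)})$.

*Proof:* Put $\Gamma_{ij}=Y_{ij}^{b-1}(Y_{ij}^{a-b}-X_{ij}^{a-b})$, with $0^0=1$. This is continuous for nonnegative $X,Y$ near $Y^\circ$. For positive $X$ and $Y$, there is a unique positive multiple $Y^\sharp$ of $Y$ with $\sum(Y^\sharp_{ij})^a=\sum X_{ij}^{a-b}(Y_{ij}^\sharp)^b$. At $Y^\sharp$, the matrix $\Gamma$ is a positive multiple of $G$. Hence, if $Y$ is the product of a critical pair, $Y^\sharp$ solves

$$\Gamma Y^T=0,\qquad Y^T\Gamma=0. \tag{18}$$

Let $\mathcal U$ be a small closed ball around $Y^\circ$. Take $Z\in\mathcal U$ from the given sequence, and let $X=Z_+$ be its entrywise positive part. We show that (18) has no solution $Y\in\mathcal U\cap\mathcal M_{r_0}$.

Suppose that $Y$ is a solution. It has rank exactly $r_0$. Let $d$ be the Euclidean norm of $Y-Z$ over the positions where $Y^\circ$ is positive. Then

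$$\|Y-Z\|_F\le Cd,\qquad\|\Gamma\|_F\le Cd,\qquad\langle\Gamma,Y-Z\rangle\ge cd^2, \tag{19}$$

with constants that remain valid as $\mathcal U$ shrinks. In case (i), this follows from $a>b$. In case (ii), only position $(1,1)$ needs attention. That entry of a rank-$r_0$ matrix in $\mathcal U$ is a smooth function of the others, by the Schur complement formula. The equation $(\Gamma Y^T)_{12}=0$ bounds $\Gamma_{11}$ by the other entries of $\Gamma$. Finally, $\Gamma_{11}(Y_{11}-Z_{11})\ge0$ because $X_{11}=0$.

Choose orthonormal bases in which $Y=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible, and write $Z-Y$ in blocks $E_{uv}$. By (18), only the $(2,2)$ block of $\Gamma$ can be nonzero. Since $Z$ has rank $r_0$,

$$E_{22}=E_{21}(\Sigma+E_{11})^{-1}E_{12}=O(d^2).$$

Now (19) gives $cd^2\le Cd^3$. For small $\mathcal U$ this forces $d=0$. Thus $Y=Z$, contradicting $Z\notin\mathcal M_{r_0}$.

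By (P), there are $\delta>0$ and an open neighborhood $\mathcal V$ of $Y^\circ$ such that $Y^\sharp\in\mathcal U$ whenever $X\in\mathcal V$ is positive and $D_X(Y)<\delta$. Perturb a nonnegative factorization of $Y^\circ$ with inner dimension $r_0$ to a positive one, and scale it so that all entries exceed $\epsilon$. By (P), after shrinking $\mathcal V$, we obtain a pair $\theta^{(0)}$ with $D_X(\theta^{(0)})<\delta$ for all positive $X\in\mathcal V$.

Fix $Z\in\mathcal U$ from the given sequence with $Z_+\in\mathcal V$. For positive $X$ close enough to $Z_+$, no critical pair has both $D_X<\delta$ and its product in $\mathcal M_{r_0}$. Otherwise a limit of the matrices $Y^\sharp$ would solve (18) for $X=Z_+$. By Lemma 1, for such $X$ and $r=r_0$, every feasible initial pair with $D_X<\delta$ gives an unbounded sequence.

For $r>r_0$, split one rank-one term of $\theta^{(0)}$ into $r-r_0+1$ identical terms, and scale the pair to make it feasible. The update keeps these terms identical. All products therefore remain in $\mathcal M_{r_0}$, and the same argument applies. ■

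We can now state the main result.

*Theorem 2:* Fix a rule from Table I, the sizes $m,n,r$, and $\epsilon>0$.

(a) If $a>0$ and (13) holds, then for every positive $X$ and every feasible initial pair, the sequence is bounded and converges to a critical pair.

(b) If (13) fails, then some positive $X$ and feasible initial pair give an unbounded sequence. If also $r<\min(m,n)$, this holds on a nonempty open set of $(X,\theta^{(0)})$. This part does not require $a>0$.

*Proof:* (a) By part 3) of Theorem 1 and compactness, the sequence eventually lies in some $\Omega(c_0)$. Unless it is eventually constant, Lemmas 3 and 4 show that all large $t$ are fast. The proof of part 2) of Theorem 1 then gives convergence, and the limit is critical by Lemma 1.

(b) There are three cases. Let $J$ denote an all-ones matrix and $\mathbf 1$ an all-ones vector.

1) *$r=2$, $b\ge1$ and $m,n\ge3$:* Apply Lemma 5(ii) with $r_0=2$, $Y^\circ_{ij}=i+j-2$ and $Z=Y^\circ-uJ$, $u\downarrow0$.

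2) *$r\ge3$ and $m,n\ge4$:* Let $r_0=\min(r,m-1,n-1)$. We start from the classical rank-three matrix [15]

$$U=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}.$$

The matrix $V=\operatorname{diag}(U,I_{r_0-3})$ has rank $r_0$ and has $r_0+1$ positive diagonal entries. Since $V_{ij}V_{ji}=0$ for $i\ne j$, no nonnegative rank-one summand of $V$ covers two of these entries. Repeating rows and columns therefore gives an $m\times n$ matrix $Z_0\notin\mathcal M_{r_0}$ of rank $r_0$. Also, $Z_0x=\mathbf 1$ for some $x\ge0$.

For $u\ge0$, the matrix $Z_u=Z_0+uJ=Z_0(I+ux\mathbf 1^T)$ has rank $r_0$. The column space of $Z_0$ contains $\mathbf 1$, so it has a basis of positive vectors close to $\mathbf 1/r_0$ whose sum is $\mathbf 1$. Let $B$ have these vectors as columns, and write $Z_0=BL$. Then $Z_u=B(L+uJ)\in\mathcal M_{r_0}$ for large $u$.

Since $\mathcal M_{r_0}$ is closed, there is a least $u^\circ\ge0$ with $Z_{u^\circ}\in\mathcal M_{r_0}$, and $u^\circ>0$. Apply Lemma 5(i) with $Y^\circ=Z_{u^\circ}$ and $Z=Z_u$, $u\uparrow u^\circ$.

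3) *$r\ge3$ and $\min(m,n)=3$:* The argument does not depend on which factor is updated first, so we may assume $m=3$. Let the first three columns of $X$ form $J+I$, and let all other columns be $\mathbf 1$.

Consider pairs that are invariant when any permutation of $\{1,2,3\}$ is applied simultaneously to the indices $i$, $j$ and $k$. The update preserves this symmetry. Let $w_0$ and $w_1$ be the diagonal and off-diagonal entries of the leading $3\times3$ block of $W$, and define $h_0,h_1$ likewise. Then

$$Y_{11}-Y_{12}=(w_1-w_0)(h_1-h_0),\qquad Y_{12}\ge w_1h_1. \tag{20}$$

The matrix $X$ has a symmetric nonnegative factorization with $w_1=h_1=1$, with $H_{kj}=1/2$ for $k\le3<j$, and with all other entries zero. Perturbing and scaling it gives a feasible symmetric initial pair with $w_1>w_0$, $h_1>h_0$ and arbitrarily small $D$.

By (P) and Lemma 1, we can thus ensure that $Y_{11}\ge\frac32Y_{12}$ at all times. Only one factor changes per step, so (20) shows that $w_1>w_0$ and $h_1>h_0$ at all times and at every limit point.

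If the sequence were bounded, it would have a critical limit point. There $W$ has rank three, so $W^TG=0$ gives $G=0$. Hence $Y$ is proportional to $X$, and $Y_{11}=2Y_{12}$. But the pair is positive, so (20) gives $Y_{11}-Y_{12}<w_1h_1\le Y_{12}$, a contradiction. ■

In the following example the growth rate can be found exactly.

*Example 1:* Take any rule in Table I, $m=n=r=3$ and $X=J+2I$. In the notation of case 3), start from $w_0=h_0=\epsilon$ and $w_1=h_1=2\epsilon$. We show that $\|\theta^{(t)}\|\asymp\epsilon(1+t)$, where $\asymp$ means equality up to positive factors depending only on the rule.

Suppose that $u=w_0/w_1$ and $v=h_0/h_1$ are at most $1/2$. Then $\omega=Y_{11}/Y_{12}\in[1,2]$. The ratios $R_{ij}=\beta_{ij}/\alpha_{ij}$ have $\alpha$-mean one and satisfy $R_{11}/R_{12}=(3/\omega)^{a-b}$. Hence $R_{11}-R_{12}\asymp1$.

Let $\xi_0$ and $\xi_1$ be the values of $p_e/q_e$ at the diagonal and off-diagonal entries of $W$. They are means of $R_{11}$ and $R_{12}$, with weights in the ratios $\omega^{a-1}v/2$ and $\omega^{a-1}/(1+v)$ respectively. Thus $\xi_1-\xi_0\asymp1$.

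The diagonal of $W$ has total $q$-mass $Q\asymp u$, and $Q\xi_0+(1-Q)\xi_1=1$. It follows that $\xi_0<1$ and $\xi_1-1\asymp u$. So $w_0$ stays at $\epsilon$, while $w_1$ increases by $w_1(\xi_1^\eta-1)\asymp\epsilon$. The same holds for $H$, and induction proves the claim.

*Remark 1:* The KL rule printed in [4] has the multiplier $\sigma p_e/q_e$, where $\sigma=\sum X_{ij}$. Theorem 2 covers $\sigma=1$. If $\sigma>1$, then $S^{\rm new}/S=E_qz\ge\sigma$, so every sequence is unbounded. If $\sigma<1$, put $L=\ln S-\sum X_{ij}\ln Y_{ij}$. By (6), one step changes $L$ by at most $\sum_e[q_e(z_e-1)-\sigma p_e\ln z_e]$. This is nonpositive, because $z_e$ minimizes its term over an interval containing $1$. Since $L\ge(1-\sigma)\ln S$, every sequence is bounded.

*Remark 2:* Theorem 2(a) does not extend to all nonnegative data. Suppose that $X\neq0$ has a zero row, and use the KL rule (2). Without the lower bound, an update of $W$ would preserve $S$ and set that row of $W$ to zero. With the lower bound, each update of $W$ increases $S$ by at least $\epsilon^2$, and no update of $H$ decreases it.

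## V. Conclusions

For positive data, we have determined the sizes for which the boundedness theorem of [4] extends to the KL rule, the Rényi rules and the γ-rules with $\gamma>-1$. For the rules (2), these are exactly the sizes in (13). For the other sizes some sequences diverge, but they grow polynomially and their normalized limit points are KKT points of the NMF problem without the lower bound.

Three questions remain open. For $\gamma\le-1$, our counterexamples cover $\min(m,n,r)\ge3$, but the smaller sizes are undecided. We do not know whether growth faster than the linear rate of Example 1 is possible. We also have not proved that the normalization of an unbounded sequence converges to a single point.

## References

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, 2001, pp. 556–562.

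[2] Z. Yang and E. Oja, "Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, pp. 1878–1891, 2011.

[3] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[4] J. Katayama, N. Takahashi, and J. Takeuchi, "Boundedness of modified multiplicative updates for nonnegative matrix factorization," in *Proceedings of IEEE CAMSAP*, 2013.

[5] M. Seki and N. Takahashi, "Derivation of new update rules based on KL, gamma, Renyi divergences for nonnegative matrix factorization," IEICE Technical Report CAS2014-47, 2014.

[6] N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi, "A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization," *Computational Optimization and Applications*, vol. 71, pp. 221–250, 2018.

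[7] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," *IEEE Transactions on Signal Processing*, vol. 66, no. 1, pp. 129–138, 2018.

[8] L. Finesso and P. Spreij, "Nonnegative matrix factorization and I-divergence alternating minimization," *Linear Algebra and its Applications*, vol. 416, pp. 270–287, 2006.

[9] C. Miller, "Expansions of the real field with power functions," *Annals of Pure and Applied Logic*, vol. 68, pp. 79–94, 1994.

[10] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[11] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, pp. 769–783, 1998.

[12] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Annals of Mathematics*, vol. 152, pp. 763–792, 2000.

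[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[14] K. Kubjas, E. Robeva, and B. Sturmfels, "Fixed points of the EM algorithm and nonnegative rank boundaries," *Annals of Statistics*, vol. 43, no. 1, pp. 422–461, 2015.

[15] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra and its Applications*, vol. 190, pp. 149–168, 1993.
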